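# WHAT SIGNED CHARGES KNOW ON A SPHERE OF ANY DIMENSION: THE 1/N FLOOR, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a law on the sphere $\mathbb S^d$ by a rule with $N$ nodes perturbs the gradient of its Fréchet objective. For a law without atoms, the supremum of this error is at least $\pi/N$. Spherical designs approach that floor for smooth densities, with constants that depend on $d$. We ask whether it stays within reach when the law is arbitrary and the dimension unbounded. Up to logarithms it does, provided the nodes may lie anywhere and the weights may have either sign. For every $d\ge2$ and every law there is a rule of total mass one and total variation at most 60 whose gradient error is everywhere at most $C(\log N)^7/N$, with $C$ absolute. Signed rules also reach value error $O(1/N)$, which is optimal uniformly in $d$. For the Fréchet median, unweighted point sets achieve the gradient rate after a known rescaling of the objective. For the mean, once $d$ is large compared with $N$, a power of $N$ is lost by requiring positive weights, by confining the nodes to the support, or by passing to real projective space. The upper bounds are existence statements.

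## 1 Introduction

Directional data and normalized embeddings often live on spheres whose dimension exceeds the number of points one can afford to keep. Their centre is a minimizer of
$$f(x)=\tfrac12\int d(x,y)^2\,\mathrm dP(y),\qquad x\in\mathbb S^d .$$
A rule $Q$ replaces $P$ by $N$ weighted nodes. Anonymous (2027) calls the resulting gradient error the *field* of the charge $Q-P$. That paper shows that the supremum of the field has a floor of order $1/N$, because the gradient of $d(\cdot,y)^2$ jumps at the antipode of $y$. It also shows that designs achieve $N^{-1+\epsilon}$ when $P$ has a smooth density and $d$ is fixed.

The floor does not involve the dimension or any smoothness, while the rules that approach it involve both. This suggests a question: *can $N$ nodes come near the floor for every law, in every dimension at once?* Independent samples typically have error of order $N^{-1/2}$ even at a single point, and a rule supported on the data cannot do better in general.

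Our main result is that signed rules with free nodes can (Section 3). The starting point is that the Fréchet loss, read at the antipode, is a positive semidefinite kernel on every sphere. A sample leaves a charge of energy $O(1/N)$. Wherever its potential exceeds a multiple of $1/N$, one opposite charge of size $1/N$ removes energy of order $1/N^2$. So $N$ corrections suffice for the values (Section 2).

The field is harder. It is discontinuous, the energy does not control it, and the corrections have singularities of their own. Moreover, an arbitrary law can have structure at unboundedly many scales. Most of the paper deals with these difficulties without losing any factor that depends on $d$. Section 4 shows that the hypotheses are needed.

**Relation to prior work.** The field, its floor and the electrostatic view of the Fréchet problem are due to Anonymous (2027), whose Corollary 3.5 is the closest result on gradients. It gives positive rules that serve all smooth densities in a fixed dimension. Our rule is signed and depends on the law, but it needs no regularity and has an absolute constant.

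The dependence on dimension has been studied for *values*, in the theory of coresets. For the Euclidean geometric median, weighted subsets of size $\widetilde O(\varepsilon^{-2})$ (Cohen-Addad et al., 2021) or $\widetilde O(\sqrt d/\varepsilon)$ (Huang et al., 2023) preserve all costs to relative error $\varepsilon$. The first size is optimal for subsets in high dimension (Cohen-Addad et al., 2022; see Huang et al., 2023, Table 1). Afshani & Schwiegelshohn (2024) settle fixed dimension up to logarithms. The factor $\sqrt d$ comes from discrepancy methods (Karnin & Liberty, 2019; Phillips & Tai, 2020).

We borrow Maurey's sampling bound (Pisier, 1981), the energy decrement of greedy approximation (DeVore & Temlyakov, 1996; Frieze & Kannan, 1999), power series kernels (Schoenberg, 1942), subordination (Stein, 1970) and ball growing (Awerbuch, 1985). The value theorem is a short combination of the first three. The main contribution is the uniform bound on the field.

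## 2 The potential of a signed rule

**Setting.** Throughout, $d\ge2$ and $P$ is a Borel probability measure on $\mathbb S=\mathbb S^d$. A *rule* is a finitely supported signed measure $Q$ of total mass one, and $\|\cdot\|$ is total variation. Its potential and field are
$$\Phi(x)=\tfrac12\int d(x,y)^2\,\mathrm d(Q-P)(y),\qquad e(x)=-\int \operatorname{Log}_xy\;\mathrm d(Q-P)(y),$$
with $\operatorname{Log}_x(-x)=0$. Integration along geodesics gives $\operatorname{Lip}\Phi\le\sup|e|$. **All constants, including those in $\lesssim$ and $O(\cdot)$, are absolute.**

For a kernel $G$ write $G\rho(z)=\int G(z,y)\,\mathrm d\rho(y)$ and $\mathcal E_G(\rho)=\iint G\,\mathrm d\rho\,\mathrm d\rho$. The relevant kernel is
$$K(z,y)=\tfrac12d(-z,y)^2=\tfrac12\Big(\frac\pi2+\arcsin(z\cdot y)\Big)^2=\sum_{m\ge0}a_m(z\cdot y)^m. \tag{1}$$
All $a_m$ are positive, $a_0=\pi^2/8$ and $\sum a_m=\pi^2/2$. Hence $K$ is positive semidefinite, and $\Phi(x)=K(Q-P)(-x)$.

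**Lemma 2.1** (sample, then correct). *Let $G$ be a continuous positive semidefinite kernel with $G(y,y)\le A$.*

*(a) Let $\lambda\ge0$ have mass $m$, a positive integer multiple of $w$. If $\nu$ puts weight $w$ on each of $m/w$ independent samples from $\lambda/m$, then $\mathbb E\,\mathcal E_G(\nu-\lambda)\le mwA$.*

*(b) For every signed measure $\rho$ and $q>0$ there is a sum $\beta$ of at most $\mathcal E_G(\rho)/(Aq^2)$ atoms of weight $\pm q$ with $\sup|G(\rho+\beta)|\le Aq$.*

*Proof.* Part (a) is the variance of a sum of independent vectors in a Hilbert space. For (b), if the current potential exceeds $Aq$ in modulus at $z$, add an atom of the opposite sign at $z$. The energy falls by more than $2Aq^2-Aq^2$, and it never becomes negative. ∎

**Theorem 2.2** (values; Appendix A). *For every $d$, $P$ and $n\ge1$ there is a rule with at most $2n+4$ nodes and $\sup|\Phi|\le25/n$. Conversely, for $d\ge CN$ there is a law for which every rule with $N$ nodes has $\sup|\Phi|\ge c/N$.*

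**Corollary 2.3** (Euclidean medians; Appendix A). *For every law $P$ on $\mathbb R^d$ with finite first moment and every $\varepsilon\in(0,1)$, there are $O(1/\varepsilon)$ points $y_i\in\mathbb R^d$ and real weights $w_i$ such that*
$$\Big|\sum_iw_i|x-y_i|-\int|x-y|\,\mathrm dP(y)\Big|\le\varepsilon\int|x-y|\,\mathrm dP(y)\qquad\text{for all }x\in\mathbb R^d .$$

Free points and signed weights thus reduce the dimension-free size from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

## 3 A dimension-free bound for the field

**Theorem 3.1** (the floor, up to logarithms; Appendices B and C). *For every $d\ge2$, every law $P$ on $\mathbb S^d$ and every integer $n\ge2$ there is a rule*
$$Q=\frac1n\sum_{i=1}^N\pm\,\delta_{y_i},\qquad N\le60n,$$
*with nodes counted with multiplicity, such that*
$$\sup_{x\in\mathbb S^d}|e(x)|\le C\,\frac{(\log n)^7}{n}.$$

**Why this rate.** The proof has three steps.

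1. We apply Lemma 2.1 to a half derivative of $K$ with respect to the normalized Laplacian, restricted to a range of scales. This kernel has logarithmic size, and its potential controls the field in that range. The gradient estimate is made on great circles, which avoids a factor $\sqrt d$.
2. We smooth the corrections instead of keeping them as nodes. They join a remainder whose mass is smaller by a fixed factor, and the construction is repeated on the remainder.
3. We cut an arbitrary law into pieces, each involving few scales. Errors could accumulate along nested pieces, so a dipole around each piece offsets its error. Such a dipole never lengthens the constant field that it opposes.

**One rule serves every penalty.** Put $f_Q=f+\Phi$ and let $\psi:\mathbb S\to\mathbb R\cup\{+\infty\}$ be any penalty or constraint. Suppose that $f+\psi$ exceeds its finite minimum, attained at $x^\star$, by at least $\frac\kappa2d(x,x^\star)^2$ at every $x$. Then every minimizer $\hat x$ of $f_Q+\psi$ satisfies $\frac\kappa2d(\hat x,x^\star)^2\le\Phi(x^\star)-\Phi(\hat x)$. Hence
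$$d(\hat x,x^\star)\lesssim\frac{(\log n)^7}{\kappa n},$$
and $Q$ was chosen without knowing $\psi$.

**For the median, a sign is an antipode.**

**Corollary 3.2** (unweighted point sets). *For every $d\ge2$, $P$ and $N\ge120$ there are $y_1,\dots,y_N\in\mathbb S^d$ such that*
$$x\mapsto\frac1{\lfloor N/60\rfloor}\sum_{i=1}^Nd(x,y_i)-\int d(x,y)\,\mathrm dP(y)$$
*is $C(\log N)^7/N$-Lipschitz.*

*Proof.* Take $Q$ from Theorem 3.1 with $n=\lfloor N/60\rfloor$. Since $d(x,-y)=\pi-d(x,y)$,
$$\int d(x,y)\,\mathrm d(Q-P)(y)=\frac{\Phi(x)-\Phi(-x)}{\pi}.$$
Replacing $-\delta_y$ by $\delta_{-y}$ changes the left side by a constant, and so does adding an antipodal pair. Make all weights positive in this way, and pad to $N$ nodes with antipodal pairs and at most one further node. That node costs $1/n$. ∎

## 4 Signs, free nodes and the sphere decide the rate

**Theorem 4.1** (obstructions; Appendix D). *Consider rules with at most $N$ nodes.*

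*(a) If $P$ has no atoms, every rule has $\sup|e|\ge\pi/N$.*

*(b) For $d\ge2N$ there is a law such that every rule with nodes in its support has $\sup|e|\ge\pi/(4\sqrt N)$.*

*(c) For $N\ge N_0$ and $d\ge CN$ there is a law such that every positive rule has $\sup|e|\ge N^{-3/4}(\log N)^{-7}$.*

*(d) For the uniform law on the round $\mathbb{RP}^d$ with $d\ge N$, every rule has $\sup|e|\ge\sqrt{\pi/(2N)}$.*

Part (a) is the argument of Anonymous (2027, Theorem 3.4(c)), which does not need positive weights. It shows that the exponent of Theorem 3.1 is optimal. Part (d) reflects the cut locus. On a sphere, distinct nodes have distinct cut points. In a projective space of high dimension, the cut loci of all the nodes meet.

**Table 1: Field error for the worst law and the worst dimension.**

| space | nodes | weights | proved here |
|---|---|---|---|
| sphere | free | real | between $\pi/N$ and $C(\log N)^7/N$ |
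| sphere | free | positive | at least $N^{-3/4}(\log N)^{-7}$, for large $N$ |
| sphere | in the support | real | at least $\pi/(4\sqrt N)$ |
| real projective space | free | real | at least $\sqrt{\pi/(2N)}$ |

## 5 Discussion

For signed rules with free nodes on spheres, the jump of a single node determines the best field error up to logarithms. High dimension and rough laws add no further power of $N$.

Three questions remain. We do not know whether any logarithm is needed in Theorem 3.1. We prove no matching upper bound for positive rules in the case of the mean. Finally, the correction step searches for a large value of a nonconvex potential, and we claim no efficient algorithm.

## How the appendix is organized

Appendix A treats values. Appendix B shows that a bounded kernel controls the field over a range of scales, and Appendix C uses this to prove Theorem 3.1. Appendix D contains the obstructions.

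## A The potential: proofs

*Proof of Theorem 2.2.* Apply Lemma 2.1 with $G=K$, $A=\pi^2/2$ and $w=q=1/n$. After $n$ samples and at most $n$ corrections, the charge $\rho$ has $\sup|K\rho|\le A/n$. The average of $K(\cdot,y)$ over the sphere is independent of $y$ and at least $a_0=A/4$. Hence $|\rho(\mathbb S)|\le4/n$. At most four more atoms of weight $\pm1/n$ restore the total mass, leaving error at most $5A/n<25/n$.

For the converse, let $P$ be uniform on $M$ orthonormal vectors $e_i$. Let $\Pi$ project onto the span of the nodes and $\sum_ie_i$. Some $j$ has $|\Pi e_j|^2\le(N+1)/M=:\delta^2$. The unit vectors $z=e_j$ and $z'=2\Pi e_j-e_j$ have the same inner products with every node and with $\sum_i e_i$. With $k(t)=\sum_{m\ge2}a_mt^m$, it follows that
$$K(P-Q)(z)-K(P-Q)(z')=\frac1M\Big(k(1)-\sum_ik(z'\cdot e_i)\Big).$$
Since $|z'+e_j|\le2\delta$ and $|k(t)|\lesssim t^2$, the bracket tends to $k(1)-k(-1)>0$ as $\delta\to0$. Take $M$ to be a large constant times $N$. ∎

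*Proof of Corollary 2.3.* We may assume that $P$ is not a point mass, that $0$ is a median and that $\int|y|\,\mathrm dP=1$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. The cost at $x$ is at least $\max\{1,|x|-1\}\ge\langle x\rangle/3$.

Inverse stereographic projection $x\mapsto X$ satisfies $|x-y|=\frac12\langle x\rangle\langle y\rangle|X-Y|$. Let $\lambda$ be the image of $\langle y\rangle\,\mathrm dP(y)$, which has mass at most 2. The kernel $2-|X-Y|$ is a power series in $X\cdot Y$ with nonnegative coefficients and constant term $2-\sqrt2$.

As above, Lemma 2.1 gives $\lambda'$ with at most $2n$ atoms such that the potential and the total mass of $\lambda'-\lambda$ are $O(1/n)$. The atoms can avoid the pole, since the condition for placing a correction is open. Thus $|\int|X-Y|\,\mathrm d(\lambda'-\lambda)(Y)|\lesssim1/n$. Project the atoms back and divide their weights by $\langle y_i\rangle$. The error at $x$ is $O(\langle x\rangle/n)$. ∎

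## B A bounded kernel controls the field

From now on $n$ exceeds an absolute constant and $w=1/n$. Regard tangent vectors as elements of $\mathbb R^{d+1}$. With $\theta=d(z,y)$, put
$$g(z,y)=\operatorname{Log}_{-z}y=\frac{\pi-\theta}{\sin\theta}\,(y-z\cos\theta),\qquad E_\rho(z)=\int g(z,y)\,\mathrm d\rho(y),$$
with $g=0$ at $y=\pm z$. Then $g=\nabla_zK$ off the diagonal, and $e(x)=-E_{Q-P}(-x)$.

Write $u(p)=p/|p|$ and $u(0)=0$. The explicit formula gives $|g|\le\pi$ and
$$g(z,y)=\pi u(y-z)+O(d(z,y)),\qquad |g(z,y)-g(z',y')|\lesssim\frac{d(z,z')+d(y,y')}{d(z,y)}. \tag{2}$$
For the second bound, use $|g|\le\pi$ if the numerator exceeds $d(z,y)/2$. Otherwise integrate the derivative of $g$, which is $O(1/\theta)$. The constants are absolute because any four points lie on a copy of $\mathbb S^3$.

Let $L=-\Delta/d$ and $H_\tau=e^{-\tau L}$. This Markov semigroup acts on functions and measures and commutes with $K$. Write $K_\tau=H_\tau K$, so that $E_{H_\tau\rho}=\nabla K_\tau\rho$ for $\tau>0$.

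**Lemma B.1** (heat estimates). *For $\tau>0$:*

*(i) $K_\tau(z,y)=\sum_kc_k(z\cdot y)^k$, with $c_k\ge0$ and $\sum_{k\ge M}c_k\lesssim M^{-1/2}e^{-M\tau}$ for $M\ge1$.*

*(ii) The function $\kappa(\tau)=K_\tau(y,y)$ satisfies $0\le-\kappa'(\tau)\lesssim\tau^{-1/2}$, and $E_{H_\tau\delta_y}(z)$ is $C\tau^{-1/2}$-Lipschitz in each of $y$ and $z$.*

*(iii) $|E_{\delta_y-H_\tau\delta_y}(z)|\lesssim\min\{1,\sqrt\tau/d(z,y)\}$.*

*(iv) If $V=K_\tau\rho$, then $\sup|\nabla V|\lesssim\tau^{-1/2}\log n\,\sup|V|+\|\rho\|/n$.*

*Proof.* (i) Evaluating (1) at $z\cdot y=1$ and $z\cdot y=e^{-1/M}$ gives $\sum_{m\ge M}a_m\lesssim M^{-1/2}$. With $t=z\cdot y$,
$$-Lt^m=-m\,t^m+\frac{m(m-1)}d\,(t^{m-2}-t^m).$$
So $H_\tau$ acts on exponents as a Markov chain that jumps from $m$ to $m-2$ and is killed at rate $m$. To be alive at a state $k\ge M$ at time $\tau$, the chain must have stayed at states $\ge M$ throughout. This has probability at most $e^{-M\tau}$, and it is impossible if the chain starts below $M$.

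(ii) The same formula at $t=1$, together with (i), gives
$$-\kappa'(\tau)=\sum_kkc_k\lesssim\sum_{M\ge1}M^{-1/2}e^{-M\tau}\lesssim\tau^{-1/2}.$$
The gradient of $t^k$ is $kt^{k-1}(y-tz)$. When $y$ or $z$ moves at unit speed, its derivative has length at most $k(k-1)|t|^{k-2}(1-t^2)+2k\le4k$. Sum over $k$.

(iii) If $Y$ has law $H_\tau\delta_y$, then $\mathbb E[y\cdot Y]=e^{-\tau}$, so $\mathbb E\,d(y,Y)\lesssim\sqrt\tau$. Apply (2).

(iv) Along a great circle, $z\cdot y=r\cos(\varphi-\varphi_0)$ with $0\le r\le1$. The $j$-th Fourier coefficient of its $k$-th power has modulus at most $\Pr(S_k=j)$, where $S_k$ is a simple random walk. By the Cauchy–Schwarz and Hoeffding inequalities,
$$\sum_{|j|>D}|j|\Pr(S_k=j)\le\sqrt{2k}\,e^{-D^2/(4k)}.$$
Take $D=3\tau^{-1/2}\log n$, group the $k$ dyadically and use (i):
$$\sum_{|j|>D}|j|\,|\widehat V(j)|\lesssim\|\rho\|\sum_{M=1,2,4,\dots}e^{-M\tau-D^2/(8M)}\lesssim\|\rho\|\,e^{-D\sqrt\tau/3}=\frac{\|\rho\|}n.$$
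In the second step, half of the exponent has modulus at least $D\sqrt\tau/3$, and the other half makes the sum $O(1)$.

The de la Vallée Poussin multiplier equals 1 for $|j|\le D$, vanishes for $|j|\ge2D$ and has norm at most 3 on $L^\infty$. By Bernstein's inequality, the corresponding part of $V$ has derivative at most $6D\sup|V|$. The last display bounds the derivative of the rest. ∎

**Lemma B.2** (a kernel for $J$ scales). *Let $a>0$ and $b=4^Ja$ with $J\ge1$ an integer. Put*
$$G=L^{1/2}(H_a-H_b)K,\qquad T=(I-H_b)(H_a-H_b).$$
*Then $G$ is a continuous positive semidefinite kernel with $G(y,y)\lesssim J$. For $\|\rho\|\le3$,*
$$\sup|E_{T\rho}|\lesssim J\,\big(\log n\,\sup|G\rho|+1/n\big).$$

*Proof.* The kernel $G$ is smooth and its eigenvalues are nonnegative. From $L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(I-H_s)s^{-3/2}\,\mathrm ds$ we get
$$G(y,y)=\frac1{2\sqrt\pi}\int_0^\infty\big[\kappa(a)-\kappa(a+s)-\kappa(b)+\kappa(b+s)\big]s^{-3/2}\,\mathrm ds.$$
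By Lemma B.1(ii), the bracket is at most $C\min\{s/\sqrt a,\sqrt s,\sqrt b\}$. Hence $G(y,y)\lesssim1+\log(b/a)\lesssim J$.

Put $\tau_{-1}=0$ and $\tau_j=4^ja$ for $j\ge0$. Then $KT\rho=\sum_{j=0}^JV_j$, where
$$V_j=(H_{\tau_{j-1}}-H_{\tau_j})(H_a-H_b)K\rho .$$
For $\tau<\tau'$, the function $\ell\mapsto\ell^{-1/2}(e^{-\tau\ell}-e^{-\tau'\ell})$ is the Laplace transform of
$$\omega(s)=\pi^{-1/2}\big(\mathbf 1_{s>\tau}(s-\tau)^{-1/2}-\mathbf 1_{s>\tau'}(s-\tau')^{-1/2}\big),\qquad\|\omega\|_{L^1}\lesssim\sqrt{\tau'-\tau}.$$
With $(\tau,\tau')=(\tau_{j-1},\tau_j)$ this gives $V_j=\int H_sG\rho\;\omega(s)\,\mathrm ds$. Therefore $\sup|V_j|\lesssim\sqrt{\tau_j}\sup|G\rho|$.

Each $V_j$ also has the form $K_{\tau_j/4}\rho'$ with $\|\rho'\|\le12$. For $j\ge1$ the smoothing comes from the first factor, and for $j=0$ from the second. Apply Lemma B.1(iv) and sum over $j$. ∎

## C The field bound: proofs

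Balls are closed. A *discrete charge* is a finite sum of atoms of weight $\pm w$.

### C.1 One piece

**Lemma C.1.** *Let $\lambda\ge0$ have mass $m\in\{w,2w,\dots,1\}$ and be carried by $B(c,R)$. Suppose that every ball of radius $r>0$ has mass at most $w$, where $r\le R\le2n^{12\log_2n}r$.*

*Then there are a positive discrete charge $\nu$ of mass $m$ in $\operatorname{supp}\lambda$ and a signed measure $\eta$ of total mass zero, with $\|\eta\|\le m/2$, such that:*

*(a) $\sup|E_{\nu+\eta-\lambda}|\lesssim w(\log n)^5$;*

*(b) $|E_{\nu+\eta-\lambda}(z)|\lesssim n^{-3}$ when $d(z,c)\ge n^4R$;*

*(c) $E_\eta$ is $Cn/r$-Lipschitz.*

*Proof.* Put $\sqrt a=r/n$ and choose $J$ so that $\sqrt b=2^J\sqrt a\in[nR,2nR)$. Then $1\le J\lesssim(\log n)^2$. Take $G$ and $T$ from Lemma B.2, and let $A=CJ$ bound the diagonal of $G$.

*Step 1 (sample).* Draw $\nu$ as in Lemma 2.1(a) and put $\rho=\nu-\lambda$. With probability at least $3/4$, $\mathcal E_G(\rho)\le4mwA$.

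Given one sample point, the number of other sample points within distance $r$ of it is binomial with mean at most 1. It is therefore at least $k$ with probability at most $1/k!$. By a union bound, with probability at least $3/4$ we have $\nu(B(z,r/2))\lesssim w\log n$ for all $z$. Fix a sample with both properties.

*Step 2 (correct).* Lemma 2.1(b) with $q=32w$ gives $\beta$ with at most $n$ atoms, $\|\beta\|\le m/8$ and $\sup|G(\rho+\beta)|\lesssim Jw$. By Lemma B.2, the field of $T(\rho+\beta)$ is $O(w(\log n)^5)$.

*Step 3 (the other scales).* We have
$$\rho+T\beta=T(\rho+\beta)+(I-H_a)\rho+(I+H_a-H_b)H_b\rho .$$
By Lemma B.1(iii), the field of the second term at $z$ is
$$\lesssim(\nu+\lambda)(B(z,r/2))+\sqrt a/r\lesssim w\log n.$$
The measure $\rho$ has total mass zero and lies in $B(c,R)$. So Lemma B.1(ii) bounds the field of the third term by $CR/\sqrt b\le Cw$. Hence $\sup|E_{\rho+T\beta}|\lesssim w(\log n)^5$.

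*Step 4 (localize).* Since $T=H_a-H_b-H_{a+b}+H_{2b}$, Lemma B.1(iii) and (2) give
$$|E_{T\delta_y}(z)|\lesssim\frac{nR}{d(z,y)},\qquad|E_\rho(z)|\lesssim\frac R{d(z,c)}. \tag{3}$$
Put $\Gamma=n^2R$. One of the shells $\{k\Gamma<d(c,\cdot)\le(k+1)\Gamma\}$, $1\le k\le n+1$, contains no atom of $\beta$. Let $\beta'$ be the restriction of $\beta$ to $B(c,k\Gamma)$ and put $\eta=T\beta'$. Then $\eta(\mathbb S)=0$ and $\|\eta\|\le m/2$.

If $d(z,c)\le(k+\frac12)\Gamma$, then by (3) dropping $\beta-\beta'$ changes the field at $z$ by $O(w)$. Otherwise (3) bounds both $E_\rho(z)$ and $E_\eta(z)$ by $O(w)$. This proves (a). Since $k\Gamma\le n^4R/2$, (3) also gives (b). Part (c) follows from Lemma B.1(ii). ∎

### C.2 A dipole never lengthens the field it opposes

**Lemma C.2.** *Let $v\ne0$ be a vector in a Euclidean space, and let $p_+-p_-$ be a positive multiple of $v$. Put $D(z)=u(p_+-z)-u(p_--z)$. Then $|v-sD(z)|\le|v|$ for all $z$ and all $0\le s\le|v|$.*

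*Proof.* For $z\ne p_\pm$, expanding the inner product gives
$$D\cdot(p_+-p_-)=\tfrac12\big(|p_+-z|+|p_--z|\big)|D|^2\ge\tfrac12|p_+-p_-|\,|D|^2 .$$
Hence $2D\cdot v\ge|v||D|^2$. This also holds at $z=p_\pm$, where $D=u(v)$. So $|v-sD|^2\le|v|^2-s(|v|-s)|D|^2$. ∎

### C.3 One round

**Proposition C.3.** *Let $\mu\ge0$ have mass at most 1. There are a discrete charge $\nu$ and a signed measure $\mu'$ such that $\nu+\mu'-\mu$ has total mass zero and*
$$\|\nu\|\le7\|\mu\|,\qquad\|\mu'\|\le\tfrac78\|\mu\|+\tfrac w8,\qquad\sup|E_{\nu+\mu'-\mu}|\lesssim w(\log n)^6 .$$

*Proof. Step 1 (pieces).* From each atom of $\mu$, move the largest possible multiple of $w$ into $\nu$. This creates no error, so we may assume that all atoms have mass below $w$.

Start with $\lambda=\mu$ and repeat the following while $\|\lambda\|\ge w$.

- By compactness, the infimum of the radii of balls of $\lambda$-mass at least $w$ is positive. Let $r_i$ be two thirds of it. Every ball of radius $r_i$ has mass below $w$, and some ball $B(c_i,2r_i)$ has mass at least $w$.
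- Put $R_i=2r_in^{12k}$, with $k\ge0$ the least integer such that $\lambda(B(c_i,n^{12}R_i))\le2\lambda(B(c_i,R_i))$. Each failure doubles the mass, so $k\le\log_2n$. Minimality also gives $R_i\le\pi n^{12}$.
- Scale the restriction of $\lambda$ to $B(c_i,R_i)$ down to the largest possible mass $m_i\in w\mathbb Z$, and call the result $\lambda_i$.
- Delete $B(c_i,n^{12}R_i)$ from $\lambda$.

Each step deletes mass at most $4m_i$. There are at most $n$ pieces, and
$$\sum\lambda_i\le\mu,\qquad\sum m_i\ge(\|\mu\|-w)/4.$$
Apply Lemma C.1 to each piece, obtaining $\nu_i$, $\eta_i$ and $E_i=E_{\nu_i+\eta_i-\lambda_i}$. Put
$$\mu'=\mu-\sum\lambda_i+\sum\eta_i .$$
Then $\|\mu'\|\le\|\mu\|-\frac12\sum m_i$, as required.

Let $\Theta=Cw(\log n)^5\ge2\pi w$ be the bound in Lemma C.1(a). Since $|g|\le\pi$, we have $\Theta_i:=\sup|E_i|\le\min\{\Theta,8m_i\}$.

*Step 2 (separation).* If $i\ne j$ and $R_i\le R_j$, then
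$$d(c_i,\operatorname{supp}\lambda_j)\ge\tfrac12n^{12}R_i. \tag{4}$$
This is immediate if $j$ was chosen after $i$. Otherwise $B(c_i,R_i)$ contains a point outside $B(c_j,n^{12}R_j)$, so the distance is at least $(n^{12}-2)R_j$.

Call $\lfloor\log_nR_i\rfloor$ the *class* of piece $i$, and $Z_i=B(c_i,n^9R_i)$ its *zone*. By (4), distinct pieces of the same class have disjoint zones.

Sort the pieces into $O(\log n)$ *families* according to their class modulo $\lceil12\log_2n\rceil+26$. If $j$ is in the family of $i$ and has a higher class, then $R_j\ge n^{25+12\log_2n}R_i$. Hence
$$r_j\ge\tfrac12n^{25}R_i,\qquad R_i\le\pi n^{-13}. \tag{5}$$

*Step 3 (dipoles).* Treat each family separately, in order of nonincreasing radius. With piece $i$ we may add a dipole $q_i(\delta_{p_-}-\delta_{p_+})$ satisfying three conditions:

- $q_i\in w\mathbb Z$ and $0\le q_i\le3m_i$;
- $p_\pm\in B(c_i,2n^6R_i)$;
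- $p_\pm$ are at distance at least $R_i$ from every centre $c_j$.

By (2) and Lemma C.1(b), the piece and its dipole have field $O(n^{-3})$ outside $Z_i$.

Let $F$ be the total field of the earlier pieces and dipoles of the family, and put $v=F(c_i)$. We claim that
$$F=v+O(n^{-2})\quad\text{on }Z_i. \tag{6}$$
An earlier piece of the same class contributes $O(n^{-3})$ on $Z_i$, together with its dipole, because the zones are disjoint.

For a piece $j$ of higher class, the measures $\nu_j$ and $\lambda_j$ and the dipole all lie at distance at least $\frac12n^{12}R_i$ from $c_i$. This follows from (4), (5) and the third condition above. By (2), their fields vary by $O(n^{-3})$ on $Z_i$. So does the field of $\eta_j$, by Lemma C.1(c) and (5). Summing over at most $n$ pieces proves (6).

*Case $|v|\le2\Theta$.* Add no dipole. The new field on $Z_i$ has length at most $3\Theta+O(n^{-2})$.

*Case $|v|>2\Theta$.* Some earlier piece has a higher class, since otherwise $v=O(n^{-2})$. By (5), $Z_i$ has radius at most $\pi n^{-4}$.

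Let $q_i$ be the least multiple of $w$ with $2\pi q_i\ge\Theta_i$. Then $q_i\le3m_i$ and $2\pi q_i\le2\Theta<|v|$. The vector $v$ is tangent at $c_i$, so we may put
$$p_\pm=c_i\cos\ell\pm u(v)\sin\ell,\qquad\ell\in[n^6R_i,2n^6R_i].$$
The centres exclude a set of values of $\ell$ of length at most $4nR_i$, so an admissible $\ell$ exists. By (2), the dipole has field $-\pi q_iD(z)+O(n^{-4})$ on $Z_i$, with $D$ as in Lemma C.2.

If $z\in Z_i$ and $d(z,c_i)\ge n^4R_i$, then $E_i(z)=O(n^{-3})$. By (6) and Lemma C.2, the new field has length at most $|v|+O(n^{-2})$.

If $d(z,c_i)\le n^4R_i$, then $D(z)=2u(v)+O(n^{-2})$. The new field has length at most
$$|v|-2\pi q_i+\Theta_i+O(n^{-2})\le|v|+O(n^{-2}).$$

*Step 4 (summation).* In both cases the new supremum over the sphere is at most $\max\{3\Theta,\sup|F|\}+O(n^{-2})$. Each family therefore has total field at most $3\Theta+O(w)$, and there are $O(\log n)$ families.

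Let $\nu$ consist of the $\nu_i$ and the dipoles. Then $\|\nu\|\le7\sum m_i$, and $\nu+\mu'-\mu$ is exactly the sum of the charges just estimated. Each of these has total mass zero. ∎

### C.4 Iteration

*Proof of Theorem 3.1.* For bounded $n$, take $n$ copies of one node and enlarge $C$.

Otherwise put $\alpha_0=P$. Apply Proposition C.3 to the positive and negative parts of $\alpha_j$ and subtract the results. This gives a discrete charge $\nu_j$ and a remainder $\alpha_{j+1}$, with
$$\|\nu_j\|\le7\|\alpha_j\|,\qquad\|\alpha_{j+1}\|\le\tfrac78\|\alpha_j\|+\tfrac w4 .$$
Hence $\|\alpha_j\|\le\min\{1,(7/8)^j+2w\}$. Stop at some $k\lesssim\log n$ with $\|\alpha_k\|\le3w$.

The number $\alpha_k(\mathbb S)=1-\sum_{j<k}\nu_j(\mathbb S)$ is a multiple of $w$. For any point $y_0$, the measure
$$Q=\sum_{j<k}\nu_j+\alpha_k(\mathbb S)\delta_{y_0}$$
is therefore a discrete charge of total mass one. Its total variation is at most $7(8+2kw)+3w\le60$. Finally,
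$$Q-P=\sum_{j<k}(\nu_j+\alpha_{j+1}-\alpha_j)+\big(\alpha_k(\mathbb S)\delta_{y_0}-\alpha_k\big).$$
The field of the right side is $O(kw(\log n)^6)+O(w)$. ∎

## D The obstructions: proofs

*Proof of Theorem 4.1(a).* Merge repeated nodes. Some node $y$ has weight $w_y\ge1/N$. The field of $Q-P-w_y\delta_y$ is continuous at $-y$. As $x\to-y$, the limits of $w_y\operatorname{Log}_xy$ fill a sphere of radius $\pi w_y$ about the origin. So $\sup|e|\ge\pi w_y$. ∎

*Proof of (b).* Let $P$ be uniform on $2N$ orthonormal vectors $e_i$, and take $x$ orthogonal to all of them. Then $\operatorname{Log}_xe_i=\frac\pi2e_i$. At least $N$ of the vectors receive no weight, so $|e(x)|\ge\frac\pi2\cdot\frac{\sqrt N}{2N}$. ∎

*Proof of (c).* Put $k=\lceil C_1\sqrt{N\log N}\rceil$, with $C_1$ a large constant, and let $d\ge2k+N$. Write the first $2k$ coordinates of $y$ as $(p,q)/\sqrt2$ with $p,q\in\mathbb R^k$. For $S\in\{\pm1\}^{k\times k}$, let $P_S$ be uniform on the $k^2$ points with $(p,q)=(S_{ab}e_a,e_b)$.

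Suppose that every $P_S$ has a positive rule $Q$ with $\sup|e|\le\varepsilon:=N^{-3/4}(\log N)^{-7}$. Put $\rho=Q-P_S$ and $\varepsilon'=\varepsilon(\log N)^6$.

*Step 1 (moments).* Choose a unit vector $x_0$ orthogonal to $\mathbb R^{2k}$ and to the nodes. For a unit vector $x\in\mathbb R^{2k}$,
$$K\rho\big(tx+\sqrt{1-t^2}\,x_0\big)=\sum_ma_mt^m\rho\big((x\cdot y)^m\big).$$
This function vanishes at $t=0$, so it is $O(\varepsilon)$ on $[-1,1]$. Its Taylor polynomial of degree $\lceil\log_2N\rceil$ is then $O(\varepsilon)$ on $[-\frac12,\frac12]$.

Bernstein's interior inequality for polynomials, applied $m$ times, gives $|\rho((x\cdot y)^m)|\lesssim\varepsilon'$ for $m\le6$. By polarization, the same bound holds for products of at most six unit linear forms on $\mathbb R^{2k}$.

*Step 2 (a sparse matrix).* Let $\tilde p,\tilde q$ be the coordinatewise cubes of $p,q$, and put $\xi=p-\tilde p$ and $\zeta=q-\tilde q$. Both $\xi$ and $\zeta$ vanish on the support of $P_S$, so Step 1 gives $Q(|\xi|^2+|\zeta|^2)\lesssim k\varepsilon'$. Now
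$$\tilde p\tilde q^\top=\tilde pq^\top+p\tilde q^\top-pq^\top+\xi\zeta^\top .$$
After integration against $\rho$, each of the first three matrices has all its rows, or all its columns, of length $O(\varepsilon')$. The fourth has nuclear norm at most $Q(|\xi||\zeta|)$, because $Q\ge0$. Hence
$$\|Q(\tilde p\tilde q^\top)-S/k^2\|_*\lesssim k\varepsilon' .$$

At most eight coordinates of $p$ exceed $\frac12$ in modulus. The other coordinates of $\tilde p$ form a vector of length at most $|\xi|^2$. The same holds for $q$ and $\zeta$. Dropping these small coordinates therefore costs $O(k\varepsilon')$ in nuclear norm, again by positivity.

Round the remaining entries to multiples of $k^{-4}$. We obtain a matrix $W_S$ with at most $64N$ nonzero entries, all bounded, and
$$\|W_S-S/k^2\|_*\lesssim k\varepsilon'+k^{-2}.$$
There are only $e^{O(N\log k)}$ such matrices.

*Step 3 (counting).* At least half of all sign matrices have operator norm $O(\sqrt k)$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality and greedy selection, at least $\frac12e^{k^2/8}$ of these differ pairwise in at least $k^2/4$ entries. Any two of them satisfy
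$$\|S-S'\|_*\ge\frac{\|S-S'\|_F^2}{\|S-S'\|_{\rm op}}\gtrsim k^{3/2}.$$
For large $C_1$, two of them share the same $W_S$. Hence $k^{-1/2}\lesssim k\varepsilon'+k^{-2}$, which gives $\varepsilon\gtrsim N^{-3/4}(\log N)^{-27/4}$. This is a contradiction for large $N$. ∎

*Proof of (d).* The objective of the uniform law is constant. Lift the nodes to unit vectors $y_i$, let $V$ be their span, and choose a unit vector $x\perp V$.

For almost every unit vector $v\in V$, as $t\downarrow0$, the logarithm of $[y_i]$ at $[x\cos t+v\sin t]$ tends to $\frac\pi2\operatorname{sign}(v\cdot y_i)\,y_i$. Taking the component along $v$ gives
$$\sup|e|\ge\frac\pi2\sum_iw_i|v\cdot y_i|.$$
Average over $v$. The mean of $|v\cdot y_i|$ is the same for all $i$, and it is at least $\sqrt{2/(\pi N)}$ because $\dim V\le N$. Since $\sum_iw_i=1$, the claim follows. ∎
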